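\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Diagonally Dominant Submatrices Govern the Precision of One-Type
Solutions to the Multi-Dimensional Knapsack Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The best solution of an $m$-dimensional integer knapsack problem that uses a
single item type is worth at least $0.59135\ldots/m$ of the optimum. We ask what
takes the place of $m$ when the constraint matrix $A$ is given. The answer is the
largest order $h$ of a submatrix of $A$ that can be permuted and scaled to be
strictly diagonally dominant. For every $A$, the worst precision lies between
$0.59135\ldots/h$ and $2/h$. The upper bound becomes $1/h$ if columns may be
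rescaled, and all these constants are sharp. We also find the exact worst case
for each $h$ and each number of items. Earlier results give the lower bound only
with $m$ or $\rank A$ in place of $h$, and both can be arbitrarily larger.
\end{abstract}

\section{Introduction}

In \cite{KK92,KK95,CS06} the optimum of the one-dimensional integer knapsack
problem was compared with the best solution that uses few item types. With one
type, the ratio of the two values, called the precision, always exceeds
$0.59135\ldots$ Chirkov, Gribanov and Zolotykh \cite{CGZ} found the worst
precision for $m$ constraints and $n$ items. It tends to $0.59135\ldots/m$ as $n$
grows, and it is attained on direct products of one-dimensional problems.

A given system of constraints may be far from a direct product, and then $m$ says
little about it. It is therefore natural to ask which property of the constraint
matrix makes one-type solutions bad. One obstruction is easy to see. Suppose that
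$h$ items fit together, and that each takes more than half of some resource. If
each is worth $1$, then one type yields $1$, while the optimum is at least $h$.

We prove that, up to the choice of units and a factor $1.69103\ldots$, this is
the only obstruction. More precisely, the exact formula of \cite{CGZ} remains
true when $m$ is replaced by the largest size $h$ of such an obstruction. We also
show that, when only $h$ is bounded, allowing more and more types raises the
guarantee to $1/h$ and no further.

\section{Definitions}

Let $A=(a_{ij})\in\RR_+^{m\times n}$ have no zero column, and let $b\in\RR_+^m$
and $c\in\RR_+^n$. The integer knapsack problem is to maximize $cx$ over
$$
L(A,b)=\{x\in\ZZ_+^n:\ Ax\le b\}.
$$
We consider only problems with a positive optimum. The largest number of copies
of item $j$ that fit is $v_j=\min_{i:\,a_{ij}>0}\floor{b_i/a_{ij}}$. The
\emph{precision} of a problem and the precision of a matrix are
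$$
\alpha(A,b,c)=\frac{\max_j c_jv_j}{\max_{x\in L(A,b)}cx},
\qquad
\alpha(A)=\inf_{b,c}\alpha(A,b,c).
$$
As in \cite{CGZ}, $\alpha_{mn}$ is the infimum of $\alpha(A)$ over $m\times n$
matrices. If the numerator is replaced by the best value of a point of $L(A,b)$
with at most $k$ non-zero coordinates, we write $\alpha^{(k)}(A,b,c)$.

Call a set $J$ of columns \emph{dominant} if there are numbers $z_j>0$ and rows
$i(j)$, $j\in J$, such that
\begin{equation}\label{eq:dom}
a_{i(j)j}\,z_j>\sum_{l\in J\setminus\{j\}}a_{i(j)l}\,z_l\qquad(j\in J).
\end{equation}
The \emph{dominance number} $h(A)$ is the largest size of a dominant set. It does
not change when rows or columns are multiplied by positive numbers.

Two terms of a non-negative sum cannot both exceed half of it, so the rows $i(j)$
are distinct. Thus (\ref{eq:dom}) describes a square submatrix that is strictly
diagonally dominant after its columns are scaled. Such a matrix is non-singular,
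whence
$$
1\le h(A)\le\rank A\le\min(m,n).
$$

Finally, put
$$
\delta_1=1,\qquad S_l=\delta_l+1,\qquad \delta_{l+1}=\delta_lS_l,\qquad
\sigma_q=\sum_{l=1}^q\frac1{\delta_l}.
$$
So $\delta_l=1,2,6,42,1806,\dots$, and $S_l=2,3,7,43,1807,\dots$ is Sylvester's
sequence. Note that $S_l$ divides $\delta_i$ for $i>l$, and that
\begin{equation}\label{eq:syl}
\frac1{S_l}=\frac1{\delta_l}-\frac1{\delta_{l+1}},\qquad
\sum_{l=1}^{i}\frac1{S_l}=1-\frac1{\delta_{i+1}}.
\end{equation}

\section{Previous work}

It was proved in \cite{KK92,CS06} that $\alpha_{1n}=1/\sigma_n$. These numbers
decrease to $\alpha_{1\infty}=0.591355\ldots$ For $n\ge m$, the theorem of
\cite{CGZ} can be written as
\begin{equation}\label{eq:cgz}
\alpha_{mn}=\frac1{m\sigma_q+r/\delta_{q+1}},\qquad n=qm+r,\quad 0\le r<m.
\end{equation}
The proof replaces entries of $A$ by zeros until a direct product remains. This
does not increase $m$, but it can increase $h(A)$ without bound. For example, the
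$n\times n$ matrix with $2$ on the diagonal and $1$ elsewhere has $h(A)\le2$, and
it is reduced to a diagonal matrix.

Fan and Hoffman \cite{FH} bounded the rank of a matrix from below by the sum of
the ratios of its diagonal entries to its row sums, all entries being taken in
absolute value. Recently Lavi \cite{Lavi} obtained a stronger result: the diagonal
entries of a row-stochastic matrix of rank $\varrho$ can be divided into $\varrho$
groups, each with sum at most $1$. Together with the one-dimensional bound, this
allows $m$ to be replaced by $\rank A$ in (\ref{eq:cgz}). We therefore regard the
rank version as known. It is the strongest earlier bound of which we are aware,
and we do not use it.

The rank does not determine the precision. Corollary~\ref{cor:01} below gives
non-singular matrices of order $n$ whose precision is of order $1/\log n$.

Our proof has two steps. First we show that $h(A)$ satisfies the lower bounds for
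bin packing that come from the dual feasible functions of Fekete and Schepers
\cite{FS}. This step uses Lov\'asz's partition argument \cite{Lovasz} with
Perron--Frobenius weights. That device is not new: see K.~Ball's matrix partition
argument in \cite{BT}, and the work on majority colourings in \cite{GKP,KS}. Then
we show that these bounds alone imply the exact formula, with no packing into
bins and no reduction to a direct product.

\section{Preliminaries}

\begin{lemma}\label{lem:split}
Let $N\ge2$ be an integer. Let $Q$ be a non-negative square matrix with zero
diagonal and all row sums less than $N-1$. Its index set can be divided into $N-1$
classes so that, for each non-empty class $I$, the principal submatrix $Q_I$
satisfies $Q_Iz<z$ for some vector $z>0$.
\end{lemma}

\begin{proof}
The spectral radius of $Q$ is less than $N-1$. Hence the row vector
$\pi=\mathbf 1^{T}\sum_{t\ge0}(Q/(N-1))^t$ is positive and satisfies
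$\pi Q<(N-1)\pi$. Give the pair $\{u,v\}$ the weight
$w_{uv}=\pi_uQ_{uv}+\pi_vQ_{vu}$. Then $\sum_vw_{uv}<2(N-1)\pi_u$ for every $u$.

Choose a division into $N-1$ classes that minimizes the total weight of the pairs
inside classes. Moving one index cannot lower this weight. So for every class $I$
and every $u\in I$,
$$
\sum_{v\in I}w_{uv}\le\frac1{N-1}\sum_vw_{uv}<2\pi_u.
$$
Let $\theta$ be the spectral radius of $Q_I$, and let $y\ge0$ be a corresponding
eigenvector. Since $2y_uy_v\le y_u^2+y_v^2$, we have
$$
\theta\sum_{u\in I}\pi_uy_u^2=\sum_{u,v\in I}\pi_uQ_{uv}y_uy_v
\le\frac12\sum_{u\in I}y_u^2\sum_{v\in I}w_{uv}<\sum_{u\in I}\pi_uy_u^2.
$$
Thus $\theta<1$, and we may take $z=\sum_{t\ge0}Q_I^t\mathbf 1$. \qed
\end{proof}

For a point $x\in L(A,b)$ with support $J$, put
\begin{equation}\label{eq:d}
d_j=\max_{i:\,a_{ij}>0}\frac{a_{ij}x_j}{b_i}\in(0,1],\qquad
s_j=\floor{1/d_j}+1\ge2\qquad(j\in J).
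\end{equation}
So $d_j$ is the largest share of a resource taken by the $x_j$ copies of item $j$.

\begin{lemma}\label{lem:floor}
For every integer $N\ge1$,
\begin{equation}\label{eq:floor}
\sum_{j\in J}\floor{N/s_j}\le(N-1)\,h(A).
\end{equation}
Moreover, $\sum_{j\in J}d_j\le h(A)$.
\end{lemma}

\begin{proof}
We show that $\sum_jp_j\le(N-1)h(A)$ for any non-negative integers $p_j<Nd_j$.
This is trivial for $N=1$, so let $N\ge2$.

Let $i(j)$ be a row that attains the maximum in (\ref{eq:d}). Cut the amount $x_j$
into $p_j$ equal parts. That is, on the set
$U=\{(j,t):\ j\in J,\ 1\le t\le p_j\}$ consider the matrix
$$
B_{(j,t),(l,u)}=\frac{a_{i(j)l}\,x_l}{p_l\,b_{i(j)}}.
$$
Its row sums are at most $1$, and its diagonal entries $d_j/p_j$ exceed $1/N$.
Divide each row by its diagonal entry, and then replace the diagonal by zeros.
Lemma~\ref{lem:split} applies to the resulting matrix.

We obtain $N-1$ classes. On each of them, $B$ is strictly diagonally dominant
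after its columns are scaled by some $z>0$. A class cannot contain both $(j,t)$
and $(j,t')$ with $t\ne t'$, because their rows in $B$ coincide. So each class
corresponds to a set of distinct columns of $A$. This set is dominant, with the
multipliers $z_{(j,t)}x_j/p_j$. Hence $|U|\le(N-1)h(A)$.

Since $1/s_j<d_j$, we may take $p_j=\floor{N/s_j}$, which gives (\ref{eq:floor}).
For the last claim, take $p_j=\ceil{Nd_j}-1$, divide by $N$, and let $N\to\infty$.
\qed
\end{proof}

The next two lemmas select the combination of the inequalities (\ref{eq:floor})
that we need.

\begin{lemma}\label{lem:lattice}
For all integers $\delta\ge1$ and $s\ge\delta+1$,
$$
\sum_{t=1}^{\delta+1}\floor{\frac{t\delta}{s}}\ge
\frac{\delta+1}2\left(\frac{\delta(\delta+1)}{s-1}-1\right).
$$
\end{lemma}

\begin{proof}
Put $X=\delta(\delta+1)/(s-1)$ and $Y=\ceil X-1$. Then $0\le Y\le\delta$.

The left side counts the pairs $(t,y)$ of positive integers with $t\le\delta+1$
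and $ys\le t\delta$. The number of pairs with a given $y$ is at least
$$
\delta+2-\ceil{ys/\delta}=\delta+2-\frac{ys+f_y}{\delta},\qquad
\text{where } f_y=(-ys)\bmod\delta.
$$
Let $g=\gcd(s,\delta)$. The list $f_1,\dots,f_\delta$ contains each of
$0,g,\dots,\delta-g$ exactly $g$ times. Its $y$-th largest member is
$\delta-g\ceil{y/g}\le\delta-y$. Therefore
$\sum_{y=1}^Yf_y\le\sum_{y=1}^Y(\delta-y)$, and the number of pairs is at least
$$
\sum_{y=1}^Y\left(\delta+1-\frac{y(s-1)}\delta\right)
=\frac{\delta+1}{X}\sum_{y=1}^Y(X-y).
$$
Finally, $2\sum_{y=1}^Y(X-y)-X(X-1)=(X-Y)(1-X+Y)\ge0$. \qed
\end{proof}

\begin{lemma}\label{lem:majorant}
Let $q\ge1$ and $D=\delta_{q+1}$. There are numbers $\mu_1,\dots,\mu_D\ge0$ such
that $\sum_N\mu_N(N-1)=\sigma_q-q/D$ and
\begin{equation}\label{eq:maj}
\Phi(s):=\sum_N\mu_N\floor{N/s}\ge\frac1{s-1}-\frac1D
\qquad\text{for all integers } s\ge2.
\end{equation}
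\end{lemma}

\begin{proof}
For $1\le l<q$ put
$$
\Lambda_l=\frac1{\delta_l}-\frac1{S_q}-\frac{S_l}D,\qquad
\lambda_l=\Lambda_l-\Lambda_{l+1},\qquad\text{where }\Lambda_q=0.
$$
By (\ref{eq:syl}), $\lambda_l=1/S_l+\delta_l^2/D$ for $l\le q-2$, and
$\lambda_{q-1}=1/S_{q-1}-\delta_{q-1}/D$. All these numbers are positive. We
define the $\mu_N$ by collecting terms in
$$
\Phi(s)=\frac2{S_qD}\sum_{t=1}^{S_q}\floor{\frac{t\delta_q}s}
+\sum_{i=1}^{q-1}\frac{\lambda_i}{\delta_{i+1}}\floor{\frac{\delta_{i+1}}s}.
$$
We shall prove (\ref{eq:maj}), with equality at $s=S_1,\dots,S_q$.

\smallskip\noindent\emph{The range $s\ge S_q$.}
The second sum vanishes, and (\ref{eq:maj}) is Lemma~\ref{lem:lattice} with
$\delta=\delta_q$. For $1\le t\le S_q$ we have $\floor{t\delta_q/S_q}=t-1$. Hence
$\Phi(S_q)=1/S_q=1/\delta_q-1/D$.

\smallskip\noindent\emph{The range $S_l\le s<S_{l+1}$, where $l<q$.}
The terms with $i<l$ vanish. Writing $s\floor{N/s}=N-(N\bmod s)$ in the other
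terms, we get $s\Phi(s)=1+1/S_q+\Lambda_l-R$, where
$$
R=\frac2{S_qD}\sum_{t=1}^{S_q}(t\delta_q\bmod s)
+\sum_{i=l}^{q-1}\frac{\lambda_i}{\delta_{i+1}}(\delta_{i+1}\bmod s).
$$
Consequently,
$$
s\left(\Phi(s)-\frac1{s-1}+\frac1D\right)
=\frac1{\delta_l}-\frac1{s-1}+\frac{s-S_l}D-R.
$$
If $s=S_l$, then $R=0$ and the right side is zero.

Now let $s>S_l$, which forces $l\ge2$. Write
$$
S=S_l,\qquad P=\delta_{l+1}=S(S-1),\qquad w=s-1,\qquad \rho=P\bmod s,
$$
so that $S\le w\le P-1$. It suffices to prove that
\begin{equation}\label{eq:R}
R\le\frac1{S-1}-\frac1w.
\end{equation}
Every residue is at most $w$, so
$$
R\le\frac{\lambda_l\rho}P+wW,\qquad\text{where }
W=\frac2D+\sum_{i=l+1}^{q-1}\frac{\lambda_i}{\delta_{i+1}}.
$$
If $l=q-1$, then $W=2/\delta_{l+2}$. Otherwise the bound
$\Lambda_{l+1}<1/\delta_{l+1}$ gives
\begin{equation}\label{eq:W}
W\le\frac2{\delta_{l+3}}+\frac1{\delta_{l+1}\delta_{l+2}}.
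\end{equation}
In both cases $W\le2/\delta_{l+2}<2/P^2$. Also, $\lambda_l\le\Lambda_l<1/(S-1)$.

Suppose first that $l\ge3$, so that $S\ge7$. Multiplying by $(S-1)P$, we see that
(\ref{eq:R}) follows from
$$
\rho\le F(w):=P-\frac{(S-1)P}w-\frac{2w}S.
$$
There are three cases.
\begin{itemize}
\item If $w=S$, then $\rho=2$ and $F(w)=S-3\ge2$.
\item If $S+1\le w\le P/2$, we use $\rho\le w$. The function $F(w)-w$ is concave.
Its values at the ends of this interval are $S-7+\frac4{S+1}-\frac2S$ and
$(S-1)(\frac S2-3)$, and both are positive.
\item If $w\ge P/2$, we use $\rho\le P-s<P-w$. Here
$$
F(w)-(P-w)=w\Bigl(1-\frac2S\Bigr)-\frac{(S-1)P}w
\ge\frac{(S-1)(S-2)}2-2(S-1)>0.
$$
\end{itemize}

It remains to treat $l=2$, that is, $s\in\{4,5,6\}$. If $q\ge4$, then
$\lambda_2<0.34$ and $\rho\le2$, while $W<1/190$ by (\ref{eq:W}). Hence
$R<0.34/3+5/190<1/6$, which gives (\ref{eq:R}). If $q=3$, then
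$$
\Phi(s)=\frac1{147}\sum_{t=1}^7\floor{6t/s}+\frac1{21}\floor{6/s}.
$$
For $s=4,5,6$ this equals $47/147$, $38/147$ and $35/147$. These numbers exceed the
required values $13/42$, $19/84$ and $37/210$. Thus (\ref{eq:maj}) is proved.

\smallskip\noindent\emph{The total weight.}
Every $N$ that occurs in $\Phi$ satisfies $\sum_{l=1}^q\floor{N/S_l}=N-1$. For
$N=\delta_{i+1}$ this is (\ref{eq:syl}). For $N=t\delta_q$, the terms with $l<q$ add
up to $N-t$, and the last term is $t-1$. Therefore
$$
\sum_N\mu_N(N-1)=\sum_{l=1}^q\Phi(S_l)
=\sum_{l=1}^q\Bigl(\frac1{\delta_l}-\frac1D\Bigr)=\sigma_q-\frac qD.
$$
\qed
\end{proof}

\section{The main result}

\begin{theorem}\label{th:main}
\textup{(a)} Let $1\le h\le n$, and write $n=qh+r$ with $0\le r<h$. Among all
problems with $n$ items, any number of constraints and $h(A)\le h$, the minimum of
$\alpha(A,b,c)$ is
$$
\alpha_{hn}=\frac1{h\sigma_q+r/\delta_{q+1}}.
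$$

\noindent\textup{(b)} Every matrix $A$ satisfies $\alpha(A)<2/h(A)$. Moreover,
$\alpha(AZ)\le1/h(A)$ for some diagonal matrix $Z$ with positive diagonal.
\end{theorem}

We prove the lower bound and the upper bounds separately.

\begin{lemma}\label{lem:lower}
In the setting of part \textup{(a)},
$\alpha(A,b,c)\ge1/(h\sigma_q+r/\delta_{q+1})$.
\end{lemma}

\begin{proof}
Let $x$ be an optimal point with support $J$, and let $\gamma=\max_jc_jv_j$. Define
$d_j$ and $s_j$ by (\ref{eq:d}). Since $(s_j-1)d_j\le1$, we have $v_j\ge(s_j-1)x_j$.
Thus $c_jx_j\le\gamma/(s_j-1)$. With $D=\delta_{q+1}$,
Lemmas~\ref{lem:majorant} and~\ref{lem:floor} give
$$
\frac{cx}\gamma\le\sum_{j\in J}\frac1{s_j-1}
\le\frac nD+\sum_N\mu_N\sum_{j\in J}\floor{\frac N{s_j}}
\le\frac nD+h\Bigl(\sigma_q-\frac qD\Bigr)=h\sigma_q+\frac rD.
$$
\qed
\end{proof}

\begin{lemma}\label{lem:upper}
The bound in Lemma~\ref{lem:lower} is attained, and part \textup{(b)} holds.
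\end{lemma}

\begin{proof}
For the first claim we use a direct product, as in \cite{CGZ}. Consider the
one-dimensional problem with capacity $1$ and $p$ items, where item $l$ has weight
$(1+1/\delta_{p+1})/S_l$ and value $1/\delta_l$. By (\ref{eq:syl}), one copy of each
item fits, and the total value is $\sigma_p$. Also $v_l=\delta_l$, so every type
alone yields $1$.

Take the direct product of $r$ such problems with $p=q+1$ and $h-r$ problems with
$p=q$. Its matrix has $h$ rows and contains a diagonal $h\times h$ submatrix with
positive diagonal, so $h(A)=h$. Its optimum is at least $h\sigma_q+r/\delta_{q+1}$,
and the best one-type value is $1$.

For part (b), let $J$ be a dominant set of size $h(A)$. The inequalities
(\ref{eq:dom}) are strict and homogeneous, so the $z_j$ can be taken to be integers.
Extend $z$ by zeros and put $b=Az$. By (\ref{eq:dom}), $z_j\le v_j<2z_j$ for
$j\in J$. Put $c_j=1/v_j$ on $J$ and $c_j=0$ elsewhere. The best one-type value is
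$1$, whereas $cz>h(A)/2$.

After column $j$ is multiplied by $z_j$ for each $j\in J$, the same construction
applies with all multipliers equal to $1$. Then $v_j=1$ on $J$, and the optimum is
at least $h(A)$. \qed
\end{proof}

\begin{corollary}\label{cor:two}
For every matrix $A$,
$$
\alpha_{1\infty}<h(A)\,\alpha(A)<2,\qquad
\alpha_{1\infty}<h(A)\,\inf_Z\alpha(AZ)\le1,
$$
where $Z$ runs over the diagonal matrices with positive diagonal. None of the
constants can be improved.
\end{corollary}

\begin{proof}
The inequalities follow from Theorem~\ref{th:main}, since $h(AZ)=h(A)$ and
$h\sigma_q+r/\delta_{q+1}<h/\alpha_{1\infty}$. The direct products above, with
$n\to\infty$, show that $\alpha_{1\infty}$ is sharp. The identity matrix shows that
$1$ is sharp.

For the constant $2$, take the $h\times h$ matrix with $a_{jj}=h^{2j+1}$ and
$a_{ij}=h^{2j}$ for $i\ne j$. It has $h(A)=h$, with the multipliers $z_j=h^{-2j}$.
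Fix $b$ and $c$, and let $x$ be an optimal point. Put $\omega_j=h^{2j}x_j$ and
$\Omega=\sum_j\omega_j$. Then $b_i\ge\Omega+(h-1)\omega_i$ for all $i$, and so
$$
v_j\ge\floor{y_j},\qquad\text{where } y_j=\frac{\Omega+(h-1)\omega_j}{h^{2j+1}}.
$$
Let $t$ be the largest index with $x_t>0$. For $j<t$ we have $y_j\ge h$, and hence
$v_j\ge y_jh/(h+1)$. Using $x_t\le v_t$ and concavity, we obtain
$$
\frac1{\alpha(A,b,c)}\le\sum_{j\le t}\frac{x_j}{v_j}
\le1+\sum_{j=1}^h\frac{(h+1)\omega_j}{\Omega+(h-1)\omega_j}
\le1+\frac{h(h+1)}{2h-1}.
$$
Thus $h\,\alpha(A)\to2$ as $h\to\infty$. \qed
\end{proof}

\begin{corollary}\label{cor:01}
Let $A$ be a $0/1$ matrix. Then $h(A)$ is the largest order of a submatrix that can
be permuted to triangular form with unit diagonal. Hence
$\alpha(A)>\alpha_{1\infty}/\rank_{\mathbb F}A$ for every field $\mathbb F$.

In particular, let $A$ be the matrix of inner products modulo $2$ of the non-zero
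vectors of $\mathbb F_2^{\,d}$, $d\ge2$. Then $m=n=\rank_{\RR}A=2^d-1$, but
$$
\frac{\alpha_{1\infty}}d<\alpha(A)\le\frac1d.
$$
\end{corollary}

\begin{proof}
By (\ref{eq:dom}), row $i(j)$ has a $1$ in column $j$, and a $0$ in every other
column $l\in J$ with $z_l\ge z_j$. Sorting $J$ by $z_j$ gives the triangular form.
Conversely, a lower triangular $0/1$ matrix with unit diagonal satisfies
(\ref{eq:dom}) with $z_j=2^j$. Such a matrix is non-singular over every field.

In the example, $AA^T=2^{d-2}(I+\mathbf 1\mathbf 1^T)$, so $A$ is non-singular over
$\RR$. Its rank over $\mathbb F_2$ is $d$. The unit vectors give an identity
submatrix of order $d$. So $h(A)=d$, and the proof of part (b) applies with $Z=I$.
\qed
\end{proof}

For this matrix, the bounds in terms of $m$ and of the real rank give only
$1/(2^d-1)$. We conclude with the case of several item types.

\begin{theorem}\label{th:k}
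For all integers $h,k\ge1$,
$$
\frac k{k+1}\cdot\frac1h\le\inf\alpha^{(k)}(A,b,c)\le\frac1h,
$$
where the infimum is over problems of all sizes with $h(A)\le h$. In particular,
the infimum tends to $1/h$ as $k\to\infty$.
\end{theorem}

\begin{proof}
Let $x$ be an optimal point with support $J$, and let $\gamma$ be the best value
with at most $k$ types. Define $d_j$ by (\ref{eq:d}), and put $g_j=c_jx_j$ and
$\Gamma=\gamma(1+1/k)$. Note that the point with coordinates $t_jx_j$ is feasible
whenever $t_j\in\ZZ_+$ and $\sum_jt_jd_j\le1$.

Let $K=\{j\in J:\ g_j>\gamma/k\}$, and write $g(K)$ and $d(K)$ for the sums over
$K$. Restrictions of $x$ are feasible, so $|K|<k$ and $g(K)\le\gamma$. If $K=J$, the
precision is $1$. Otherwise let $e\in J\setminus K$ maximize $g_j/d_j$ over
$J\setminus K$, and put $\eta=g_e/d_e$. We claim that
$$
\eta\le\Gamma,\qquad g(K)+\eta\,(1-d(K))\le\Gamma.
$$

If $d_e\ge1/(k+1)$, the first inequality follows from $g_e\le\gamma/k$. If
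$d_e<1/(k+1)$, it follows from $\gamma\ge g_e\floor{1/d_e}\ge\eta(1-d_e)$.

The second inequality is clear when $d(K)\ge1$. When $d(K)<1$, take $t_j=1$ on $K$,
$t_e=\floor{(1-d(K))/d_e}$, and $t_j=0$ elsewhere. This point uses at most $k$ types.
Hence $\gamma\ge g(K)+\eta(1-d(K))-g_e$, and the claim follows from $g_e\le\gamma/k$.

By Lemma~\ref{lem:floor}, $\sum_jd_j\le h$. Therefore
$$
cx\le g(K)+\eta\,(h-d(K))\le\Gamma+(h-1)\eta\le h\Gamma,
$$
which is the lower bound.

For the upper bound, let the rows of $A$ be all the vectors in $\{1,h\}^n$. Applying
(\ref{eq:dom}) to the index with the smallest $z_j$ gives $h>|J|-1$, so $h(A)\le h$.
Put $b=A\mathbf 1$ and $c=\mathbf 1$. The optimum is at least $n$. Let $y$ be a
feasible point with at most $k$ non-zero coordinates. The row that equals $h$ on the
support of $y$ and $1$ elsewhere gives $h\sum_jy_j\le n+(h-1)k$. So
$\alpha^{(k)}(A,b,c)\le1/h+k/n$, and we let $n\to\infty$. \qed
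\end{proof}

\section{Conclusion}

The dominance number determines the precision of one-type solutions for every
constraint matrix up to a constant factor. The exact worst case for given $h$ and $n$
is the same as for $h$ constraints, however large the number of constraints and the
rank may be. In the class $h(A)\le h$, the guarantee is $0.59135\ldots/h$ for one type
and tends to $1/h$ as the number of types grows.

Two questions remain open. We do not know the exact infimum in Theorem~\ref{th:k} for
$k\ge2$. Nor do we know whether the packing theorem of \cite{Lavi} holds with $h(A)$
in place of the rank, that is, whether the numbers $d_j$ can always be divided into
$h(A)$ groups with sums at most $1$.

\end{document}
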